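# Finite Optimal Menus in Monopolistic Screening with a Biased Information Intermediary

Claude

*Autonomous unpublished manuscript*

**Abstract.** A monopolist posts a menu of qualities and prices. An intermediary who is biased toward high quality then decides what the buyer learns about his value. Kyriazis and Lou (2026) study this problem with finite menus and leave open whether larger menus can do better. We show that they cannot. If the prior has a continuous positive density and an increasing hazard rate, and the cost has a continuous positive second derivative at positive qualities, then for every positive bias some finite menu is optimal among all menus. We also show that the earlier characterization of the optimal finite menu is incorrect, even with a uniform prior and quadratic cost, and we solve that environment exactly. As the bias falls, each new product first appears at the top of the menu and serves a narrow pool of buyers.

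## 1. Introduction

Buyers often learn what a product is worth to them from a reviewer, a platform or an expert who likes quality more than they do. A seller who anticipates this uses her menu both to screen the buyer and to steer the advice he receives. Without bias, the Mussa–Rosen menu, typically a continuum, is optimal. If the seller gives the advice herself, finitely many products suffice. This paper asks what happens with a biased adviser.

Kyriazis and Lou (2026), henceforth KL, introduce the model and restrict the seller to finite menus. Their main result (Propositions 5 and 6) states that the intermediary then pools values into intervals, and that the mean of each trading interval exceeds its lower endpoint by exactly the bias $b$. They note that a menu containing a continuum of items might do better, because a local change in the menu can alter the intermediary's disclosure everywhere.

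We obtain three results.

First, we remove the restriction. For every $b>0$, a finite menu is optimal among all menus, and each of its items satisfies a complementary slackness condition (Proposition 3). We keep KL's increasing hazard rate and add two regularity conditions: the density is continuous, and $c''$ is continuous and positive at positive qualities.

Second, under further smoothness conditions, we determine optimal profit up to an error of order $b^2$. The number of products grows at least in proportion to $1/b$ as the bias vanishes (Proposition 4).

Third, we solve the uniform-quadratic environment for every bias at which the intermediary matters (Proposition 5). On an infinite sequence of intervals of biases, the menu described by KL is strictly suboptimal. There the seller adds a premium product for a pool narrower than their characterization allows. At all other biases their menu is optimal, even among infinite menus.

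### Related Literature

The screening environment is that of Mussa and Rosen (1978). Apart from KL, the closest work is Bergemann, Heumann and Morris (2026), who prove finiteness when the seller controls the buyer's information. We borrow their idea, which builds on Wilson (1989), that pooling nearby types saves more in rents than it loses in surplus. Their problem has no obedience constraint. Here the difficulty is to turn the saved rents into profit while keeping the intermediary obedient.

We use the price functions of Dworczak and Martini (2019) and Dizdar and Kováč (2020), and the bi-pooling results of Kleiner, Moldovanu and Strack (2021) and Arieli et al. (2023). Building the mechanism from the price function is in the spirit of Mensch and Ravid (2022), whose buyer acquires costly information. Malenko and Tsoy (2019) study biased advisers without commitment. Sun and Zhang (2026) obtain coarse signals in a different setting, where the seller pays to investigate the buyer.

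### Organization of the Paper

Sections 2 and 3 give the model and an exact relaxation. Section 4 states the main result. Sections 5 and 6 treat low bias and the uniform-quadratic environment, and Section 7 concludes. Proofs are collected in the Appendix.

## 2. Model

The buyer's value $\theta\in[0,1]$ has distribution $F$, and we write $y=1-F$. A menu is a compact set of items $(q,t)\in[0,q_{\max}]\times\mathbb R_+$ containing $(0,0)$. An item gives the buyer $\theta q-t$, the intermediary $(\theta+b)q-t$, and the seller $t-c(q)$. Throughout, $b>0$ and the following holds.

**Assumption 1.** The density $f$ is continuous and positive on $[0,1]$, and $f/y$ is nondecreasing. The cost $c$ is increasing and continuously differentiable, with $c(0)=0$. On $(0,q_{\max}]$, $c''$ is continuous and positive.

The seller posts a menu, and the intermediary then chooses the distribution $G$ of the buyer's posterior mean $w$. He can choose any $G\in MPC(F)$, meaning that
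$$I_G(x):=\int_0^x(F-G)\ge0\ \text{ for all }x,\qquad I_G(1)=0 .$$
The buyer picks a best item and breaks ties toward higher quality. Let $U(w)$ be his utility and $q(w)=U'_+(w)$ his quality. The intermediary's payoff is $u=U+bq$.

An *outcome* is a menu together with a $G$ that maximizes $\int u\,dG$ over $MPC(F)$. The seller chooses an outcome to maximize expected profit. Her value is $\Pi^*$.

## 3. Preliminary Analysis

### 3.1 Price Functions and Existence

The *types* are the points of $S=\operatorname{supp}G\cap(0,1)$. A *cutoff* is a zero of $I_G$, and a *cell* is a component of $\{I_G>0\}$. We call $G$ *bi-pooling* if each cell contains at most two types.

**Proposition 1.** *(i) A menu and a distribution $G\in MPC(F)$ form an outcome if and only if there is a continuous convex price function $p$ that is affine on every cell, with $p\ge u$ on $[0,1)$ and $p=u$ on $S$.*

*(ii) There is an optimal outcome with a bi-pooling distribution.*

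### 3.2 An Exact Relaxation

We now let the seller choose the price function directly, and we drop the buyer's upward constraints.

**Definition 1.** A *plan* $(G,p,q)$ consists of $G\in MPC(F)$, a continuous convex $p\ge0$ that is affine on every cell, and a nondecreasing $q:S\to[0,q_{\max}]$. For all types $w<w'$ it satisfies
$$q(w)\le p'_+(w),\tag{P1}$$
$$p(w)\ge bq(w),\tag{P2}$$
$$p(w')-p(w)\ge b\,[q(w')-q(w)]+(w'-w)q(w).\tag{P3}$$
Type $w$ pays $t(w)=(w+b)q(w)-p(w)$, and profit is $\int[t-c(q)]\,dG$. The plan is *finite* if $S$ is finite.

Condition (P2) is participation. Condition (P3) says that $w'$ does not prefer the item of $w$. Every outcome gives a plan, where (P1) holds because $p\ge u$ to the right of each type. A plan need not be an outcome, but nothing is gained by the relaxation.

**Proposition 2.** *No plan earns more than $\Pi^*$.*

The proof of our main result uses the hazard rate only through this proposition and the lemmas behind it.

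## 4. Optimality of Finite Menus

**Proposition 3.** *Let Assumption 1 hold and let $b>0$.*

*(i) Every optimal outcome with a bi-pooling distribution sells finitely many qualities.*

*(ii) Some outcome that is optimal among all menus has the following form. The distribution is bi-pooling with finitely many types $w_1<\dots<w_N$. The menu consists of $(q_0,t_0)=(0,0)$ and the items $(q_j,t_j)$ that these types choose, with $0\le q_1<\dots<q_N$. For some price function $p$ and every $j$,*
$$w_j(q_j-q_{j-1})\ge t_j-t_{j-1}\quad\text{and}\quad p'(w_j)\ge q_j,\quad\text{with at least one equality.}\tag{1}$$

KL's characterization corresponds to making both inequalities in (1) equalities for every item. Their proof sets the slope of $p$ equal to the quality at each type. But where $u$ jumps, $p$ can be steeper, and the seller can gain from this.

**Example 1.** Let $F$ be uniform, $c(q)=q^2/2$, $q_{\max}\ge1$ and $b=1/5$. KL's solution pools $[0.6,1]$, sells quality $0.8$ at price $0.64$, and earns $0.128$.

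Consider instead the items $(0.77,\,0.6006)$ and $(0.99,\,0.8184)$. The buyer takes the first when $0.78\le w<0.99$ and the second when $w\ge0.99$. Let $G$ pool $[0,0.58]$, $[0.58,0.98]$ and $[0.98,1]$. The function with $p(0)=0$ and slopes $0$, $0.77$ and $5.17$ on these intervals is a price function. So this is an outcome, and it earns
$$0.4(0.30415)+0.02(0.32835)=0.128227>0.128 .$$

## 5. Low Bias

Let $\psi(\theta)=\theta-y(\theta)/f(\theta)$ and
$$\bar\Pi(b)=\int_0^1\max_{0\le q\le q_{\max}}\{(\psi(\theta)+b)q-c(q)\}\,dF(\theta).$$
This is the Mussa–Rosen profit from selling directly to an informed intermediary.

**Proposition 4.** *Suppose in addition that $f$ is Lipschitz, that $c''$ is continuous and positive on $[0,q_{\max}]$, and that $c'(0)<1$. There are constants $k,K>0$ such that, for all small $b$,*
$$\bar\Pi(b)-Kb^2\le\Pi^*\le\bar\Pi(b),$$
*and every optimal outcome sells at least $k/b$ qualities.*

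## 6. The Uniform-Quadratic Environment

Let $F$ be uniform, $c(q)=q^2/2$ and $q_{\max}\ge1$. For $b\ge1/3$, KL show that the single item $(2/3,4/9)$ is optimal. For $b<1/3$, write
$$A=\frac{1+b}{2b}=2m+a,\qquad m\in\{1,2,\dots\},\quad a\in[0,2).$$
Define
$$\chi(\tau)=\frac{(\tau+2)\sqrt{3-2\tau}}4,\qquad V(\tau)=\frac{\tau(4-\tau^2)(10+3\tau)}{48}.$$
Let $H$ be the function of period 2 with $H(z)=\frac23(z^3-z)$ on $[-1,1]$. The equation $H(\tau+\chi(\tau))=V(\tau)+H(\chi(\tau))$ has a unique root $\tau^*\approx0.3995$ in $(0,1)$. Put $a^*=\tau^*+\chi(\tau^*)\approx1.2894$.

**Proposition 5.** *In the uniform-quadratic environment with $0<b<1/3$, the following outcome is optimal among all menus.*

*(i) If $\sqrt3/2<a<a^*$, let $\tau\in(0,\tau^*)$ solve $\tau+\chi(\tau)=a$. From the top, there is one pool of length $\tau b$, followed by $m$ pools of length $2b$.*

*(ii) Otherwise let $\tau=0$. From the top, there are $m$ pools of length $2b$ if $a\le\sqrt3/2$, and $m+1$ such pools if $a\ge a^*$.*

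*All lower values are excluded. A trading pool with mean $w_j$ pays $t_j=t_{j-1}+w_j(q_j-q_{j-1})$ for the quality*
$$q_j=w_j-\frac{\Pr(w>w_j)}{\Pr(w=w_j)}(w_{j+1}-w_j),$$
*with $q_j=w_j$ at the top. Profit and the number of products are*
$$\Pi^*=b^3\Big[\tfrac23(A^3-A)-V(\tau)-H(a-\tau)\Big],\qquad N_b=\Big\lceil\frac{1/b+1-\sqrt3}4\Big\rceil .$$
*In case (i), KL's outcome, whose trading pools all have length $2b$, earns strictly less.*

Case (i) occurs when $1/b$ lies between approximately $4m+0.732$ and $4m+1.579$. For instance, the second product appears at $b=1/(3+\sqrt3)\approx0.211$, rather than at $1/5$. It enters with quality close to 1, rather than close to 0.

## 7. Conclusion

Under Assumption 1, any positive bias makes a finite product line optimal. The bias alone does not determine the pools, because the seller may gain from a pool whose mean is less than $b$ above its lower endpoint. We have not shown that the optimum is unique, and we do not know whether finiteness survives without an increasing hazard rate.

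## Appendix

We use two elementary facts.

- At a cutoff $x$ the function $I_G$ is minimized, so $G(x-)=G(x)=F(x)$. Hence, between two cutoffs, $G$ is a mean-preserving contraction of $F$.
- For convex $p$, $\int p\,dF-\int p\,dG=\int I_G\,dp'$. This vanishes exactly when $p$ is affine on every cell.

We also use two published results.

- If $u$ is Lipschitz, some continuous convex $p\ge u$ satisfies $\int p\,dF=\max_{G\in MPC(F)}\int u\,dG$ (Dizdar and Kováč, 2020).
- Every extreme point of $MPC(F)$ is bi-pooling (Kleiner et al., 2021; Arieli et al., 2023).

### Proof of Proposition 1

(i) Given a price function, every $G'\in MPC(F)$ satisfies $\int u\,dG'\le\int p\,dF=\int u\,dG$.

Conversely, let $G$ be optimal for the intermediary. The function $u$ is bounded and upper semicontinuous, so there are Lipschitz functions $u_n\downarrow u$. Their optimal values converge to $\int u\,dG$ by compactness of $MPC(F)$. The associated $p_n$ are nonnegative and convex, with bounded integrals. So a subsequence converges locally uniformly on $(0,1)$ to a convex $p\ge u$. By Fatou's lemma,
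$$\int p\,dF\le\int u\,dG\le\int p\,dG\le\int p\,dF .$$
Thus $p$ is affine on cells. Also $p=u$ holds $G$-almost everywhere, and hence on $S$ by upper semicontinuity. Each of 0 and 1 is an endpoint of a cell or a limit of types, so $p$ has finite limits there.

(ii) Take a maximizing sequence of outcomes. Along a subsequence, $U_n\to U$ uniformly and $p_n\to p$ locally uniformly on $(0,1)$. Also, the law of $(w,q_n(w))$ converges to that of a pair $(w,Q)$ with $w\sim G\in MPC(F)$.

The tangent lines of $U$ define a menu. We have $Q\le U'_+(w)$ almost surely, and $p\ge U+bU'_+=u$ on $(0,1)$. By Fatou's lemma,
$$\int p\,dF\le E[U(w)+bQ]\le\int u\,dG\le\int p\,dF .$$
So $Q=q(w)$ almost surely, the limit is an outcome, and it earns $\Pi^*$.

For this menu, the intermediary's optimal distributions form a compact face of $MPC(F)$. All of them are concentrated on $\{p=u\}$, where $q=(p-U)/b$ is continuous. Profit is therefore continuous and linear on the face, and is maximized at an extreme point. ∎

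### Proof of Proposition 2

We begin with three observations about plans.

- The function $p$ is nondecreasing, by (P1).
- By (P3), $0\le b[q(w')-q(w)]\le p(w')-p(w)$. So $q$ is uniformly continuous, and it suffices to define a plan $G$-almost everywhere.
- Condition (P3) is transitive, and it carries (P2) from lower to higher types.

The proposition follows from the next two lemmas.

**Lemma 1.** *The profit of any plan is a limit of profits of finite plans.*

*Proof.* Fix $\varepsilon>0$. Use finitely many cutoffs to divide $[0,1]$ into intervals, each of which is a cell or has length at most $\varepsilon$. Let $\hat p$ interpolate $p$ linearly at these cutoffs. Divide the long cells further into pieces of length at most $\varepsilon$. Pool $G$ on each resulting piece of positive mass.

For piece $j$, let $w_j$ and $\bar q_j$ be the conditional means of $w$ and $q$. Let $C_j\ge0$ be their conditional covariance, and let $\alpha_j=\hat p(w_j)-E_jp\ge0$. Averaging (P2) gives $\hat p(w_j)\ge b\bar q_j$. Averaging (P3) gives
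$$\hat p(w_j)-\hat p(w_{j-1})\ge b(\bar q_j-\bar q_{j-1})+(w_j-w_{j-1})\bar q_{j-1}-C_{j-1}-\alpha_{j-1}.$$

We have $\sum C_j\le\varepsilon q_{\max}$. Each $\alpha_j$ is at most $\varepsilon$ times the rise of $p'$ on its piece, and also at most the rise of $p$. Using the second bound near 1 and the first elsewhere gives $\sum\alpha_j\to0$.

On each of the original intervals, the slope of $\hat p$ is at least the lowest quality sold there, because $p$ is affine up to the first type. On a cell it is at least every quality sold there. So the $\bar q_j$ violate (P1) by at most some $\eta\to0$.

Reduce each increment $\bar q_j-\bar q_{j-1}$ by $(C_{j-1}+\alpha_{j-1})/b$, stopping at zero. Then reduce all qualities by $\eta$, again stopping at zero. Conditions (P1) and (P2) now hold. Condition (P3) holds by the display where the new increment is positive, and by (P1) where it is zero. Qualities and prices change by $o(1)$ uniformly. ∎

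**Lemma 2.** *For each $n$, some best plan with at most $n$ types is an outcome of the form in Proposition 3(ii).*

*Proof.* **Step 1: selection.** Along a maximizing sequence $\int p\,dF$ is bounded. Pass to limits of the price functions, atoms, masses and qualities, and drop atoms whose mass vanishes. Atoms that coalesce have the same limiting quality, by (P3). Since $I_G$ converges uniformly, the limiting $p$ is affine on each of the finitely many limiting cells. The constraints are preserved, and profit does not fall by Fatou's lemma. So a best plan exists.

Choose one with the fewest atoms and, subject to that, the most cutoffs. Qualities are strictly increasing on any interval where $p$ is affine, since otherwise two atoms could be pooled.

No cell contains three atoms. If one did, we could move mass between the middle atom and the outer two, in either direction, preserving the mean. Profit is linear in this move and hence constant. We could then spread mass until the middle atom disappears or a new cutoff appears.

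Let the atoms be $w_1<\dots<w_N$, with masses $m_l$, and put $y_l=\sum_{r\ge l}m_r$. Let $IC_l$ denote (P3) for $(w_{l-1},w_l)$, or (P2) if $l=1$. This is the first inequality in (1).

Suppose that (1) fails, so that $IC_j$ is slack and $p'(w_j)>q_j$ for some $j$. Let $(v,x)$ be the cell of $w_j$. Let $[a,x]$ and, if $x<1$, $[x,a']$ be the longest intervals with endpoint $x$ on which $p$ is affine.

**Step 2: first-order conditions.** Hold masses and qualities fixed, and allow the following small changes:

- lowering the slope of $p$ on $[a,x]$ or raising it on $[x,a']$, with $p(0)$ and all other slopes fixed;
- moving the atoms in these two intervals, subject to the linear constraints that $G\in MPC(F)$ and that $a,x,a'$ remain cutoffs;
- adding a nonnegative multiple of $1+\theta$ to $p$.

These changes keep $p$ nonnegative, convex and affine on cells. The last one strictly relaxes every $IC_l$ and (P1). So there are Kuhn–Tucker multipliers $\lambda_l\ge0$ for $IC_l$ and $\nu_l\ge0$ for (P1), with $\lambda_j=0$.

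Put $\lambda_{N+1}=0$. Let $\lambda(\theta)=\lambda_l$ when exactly $l-1$ atoms lie at or below $\theta$. Between cutoffs, $\int(1-G)=\int y$. The two slope changes therefore give
$$\int_a^x\lambda+\sum_{w_l\in(a,x)}\nu_l\ \ge\int_a^xy,\qquad\int_x^{a'}\lambda\ \le\int_x^{a'}y.\tag{2}$$

When working on either interval, let $\beta$ be the slope there. Put $g_l=\beta-q_l$ and $\Lambda_l=\lambda_lg_{l-1}$, with $q_0=0$. The derivative of the Lagrangian in $w_l$ is $m_lD_l$, where
$$m_l(D_l+g_l)=\Lambda_l-\Lambda_{l+1}.\tag{3}$$
Adjacent atoms can be moved toward each other, and also apart if they share a cell. So $D_l$ is nondecreasing on each interval and constant on each cell.

Finally, $y$ is log-concave and strictly decreasing. Jensen's inequality gives, for any $z<z'$,
$$\int_z^{z'}y>(z'-z)\sqrt{y(z)y(z')}.\tag{4}$$

**Step 3: $\lambda(x)\le2y(x)$.** This is trivial if $x=1$. Otherwise let $w_i,\dots,w_k$ be the atoms in $[x,a']$, and suppose that $\lambda_i>2y_i$. Put $M=y_i-y_{k+1}$ and $\rho_l=(y_l-y_{k+1})/M$.

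Monotonicity of $D$ gives $\sum_{r=l}^km_rD_r\ge\rho_l\sum_{r=i}^km_rD_r$. Substituting (3) and dropping nonnegative terms,
$$\Lambda_l\ge\rho_l\Big(\Lambda_i-\sum_{r=i}^{l-1}m_rg_r\Big)\ge\rho_l\,g_{i-1}\big(\lambda_i-M(1-\rho_l)\big).$$
For $i<l\le k$ we have $0<g_{l-1}\le g_{i-1}$, so
$$\lambda_l\ge\rho_l(y_i+y_{k+1}+M\rho_l).$$
This also holds for $l=i$ and $l=k+1$.

The $\rho_l$ are the values of the survival function $\rho_G$ of $G$ conditional on $[x,a']$. Let $\rho_F=(y-y_{k+1})/M$ be its counterpart for $F$. Then $\int\rho_G=\int\rho_F$. Also $\int\rho_G^2\ge\int\rho_F^2$, because the minimum of two independent draws is concave in each draw. Hence
$$\int_x^{a'}\lambda\ge\int_x^{a'}\rho_F\,(y_i+y)=\int_x^{a'}y+\frac1M\int_x^{a'}(y^2-y_iy_{k+1}).$$
The last term is positive by (4) and the Cauchy–Schwarz inequality. This contradicts (2).

**Step 4: the contradiction.** Now work on $[a,x]$. By (3), $D_j\le-g_j<0$. So $D_l<0$ at every atom in this interval. If $g_l=0$, then (3) would give $m_lD_l=\Lambda_l\ge0$. Thus $g_l>0$ and $\nu_l=0$ at all these atoms.

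Put $Z_l=(\lambda_l-y_l)g_{l-1}$. By (3),
$$Z_l-Z_{l+1}=m_lD_l-y_l(q_l-q_{l-1})<0 .$$
Since $Z_j<0$, we get $\lambda_l<y_l$ at all atoms in $[a,w_j]$. So $\int_a^v\lambda\le\int_a^vy$, and (2) implies
$$\int_v^x\lambda\ge\int_v^xy.\tag{5}$$

Let $\bar w$ be the mean of the cell. Put $d=\bar w-v$, $e=x-\bar w$, $Y_0=y(v)$ and $Y_1=y(x)$. Then $\int_v^xy=Y_0d+Y_1e$, and (4) becomes
$$e\sqrt{Y_1}<d\sqrt{Y_0}.\tag{6}$$

*Suppose $w_j$ is the first atom of its cell.* If it is the only one, $\int_v^x\lambda=\lambda(x)e$. If there is a second, (3) gives
$$\lambda_{j+1}=m_j\frac{-D_j-g_j}{g_j},\qquad\lambda(x)\ge(m_j+m_{j+1})\frac{-D_j-g_j}{g_j},$$
so $\int_v^x\lambda\le\lambda(x)e$. In both cases Step 3 and (6) give $\int_v^x\lambda\le2Y_1e<Y_0d+Y_1e$. This contradicts (5).

*Suppose $w_j$ is the second atom.* Put $d_1=w_{j-1}-v$ and $d_2=w_j-v$. We claim that
$$\lambda_{j-1}\le m_{j-1}(1-d_1/d_2).$$
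We may assume that $IC_{j-1}$ binds. By (P1), or by $p\ge0$ if $j=2$, we have $p(v)\ge(v+b)q_{j-2}-t_{j-2}$. It follows that $b(q_{j-1}-q_{j-2})\ge g_{j-2}d_1$, that is, $g_{j-1}\le g_{j-2}(1-d_1/b)$.

Next, $IC_j$ and $g_j>0$ give $g_{j-1}-g_j\le g_{j-1}\min\{1,(d_2-d_1)/b\}$. By (3), $\Lambda_{j-1}\le m_{j-1}(g_{j-1}-g_j)$. Therefore
$$\frac{\lambda_{j-1}}{m_{j-1}}\le\Big(1-\frac{d_1}b\Big)\min\Big\{1,\frac{d_2-d_1}b\Big\}\le1-\frac{d_1}{d_2}.$$
The last inequality uses the first factor if $b\le d_2$ and the second otherwise. This proves the claim.

Put $s=d_2/d\ge1$. The claim and Step 3 yield
$$\begin{aligned}\int_v^x(y-\lambda)&\ge\frac{m_{j-1}d_1^2+m_jd_2^2}{d_2}+Y_1(2d_2-d-e)\\&\ge d\Big[\frac{Y_0-Y_1}s+Y_1(2s-1)\Big]-Y_1e\\&\ge d\max\{Y_0/s,\ Y_1s\}-Y_1e .\end{aligned}$$
This is positive if $Y_1=0$. Otherwise it is at least $d\sqrt{Y_0Y_1}-Y_1e$, which is positive by (6). Again (5) is contradicted, so (1) holds.

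**Step 5: implementation.** If $q_j=q_{j-1}$ with $j\ge2$, either equality in (1) makes $p$ affine on $[w_{j-1},w_j]$. Step 1 excludes this. So the thresholds $s_j=(t_j-t_{j-1})/(q_j-q_{j-1})\le w_j$ are well defined for $j\ge2$.

If $IC_j$ binds, $s_j=w_j$. Otherwise the line $(\theta+b)q_j-t_j$ is tangent to $p$, and evaluating it at $w_{j-1}$ gives $s_j\ge w_{j-1}+b$. For $j=1$, either $IC_1$ binds, or $p(0)=0$, since $p$ could otherwise be lowered by a constant. In the latter case (1) gives $t_1=bq_1$. Either way $t_1\ge0$, with $t_1=0$ if $q_1=0$.

The thresholds are thus increasing. Facing these items, the buyer chooses item $j$ from its threshold up to the next one, and this range contains $w_j$. By (1), $u\le p$ on that range. Proposition 1(i) completes the proof. ∎

### Proof of Proposition 3

Part (ii) follows from part (i). Take an optimal bi-pooling outcome. Between two types that buy the same item, $u$ is affine and so $p=u$. Pooling such types gives a finite plan that earns $\Pi^*$, and Lemma 2 applies.

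To prove (i), fix an optimal bi-pooling outcome that sells infinitely many qualities. We construct a plan with higher profit, contradicting Proposition 2.

#### Preliminaries

Put $g=p'_+-q$ on $[0,1)$. We have $bq\le p-U$, with equality on $S$. So for $\theta<w$ with $w\in S$,
$$b\,[q(w)-q(\theta)]\ge\int_\theta^wg,\quad\text{with equality if }\theta\in S.\tag{7}$$

If $q(S)$ contains a strictly increasing sequence, choose corresponding types $w_k\uparrow w^*$. This is the *increasing case*. Otherwise list the largest elements of $q(S)$ in decreasing order and choose corresponding types $w_k\downarrow w^*$. This is the *decreasing case*.

Since $G$ is bi-pooling, cutoffs accumulate at $w^*$ from the same side. Let $q^*$ and $g^*\ge0$ be the limits of $q$ and $g$ from that side. We can have $g^*=\infty$ only if $w^*=1$.

In the increasing case $g^*>0$. Otherwise (7) would give $b[q^*-q(w_k)]\le[q^*-q(w_k)](w^*-w_k)$, which fails for large $k$.

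In the decreasing case $g>0$ just to the right of $w^*$; for $g^*=0$ this is shown in Step 4. By (7), the types there are exactly the $w_k$, and they are atoms.

A plan has *slack* $\sigma$ at a cutoff $x$ if every type above $x$ prefers his own item by at least $\sigma$ to every item sold below $x$. One operation will create slack and another will turn it into profit.

*Merging.* Let $J=[a,a']$ be an interval between cutoffs, of length $L$, on which $q$ is not $G$-almost surely constant. Expectations are taken under $G$ conditional on $J$. Let $\bar w=Ew$, $\bar q=Eq$ and $C=\operatorname{Cov}(w,q)>0$. Define
$$R=E\int_a^w[q(\theta)-q(a)]\,d\theta,\qquad B=E\int_w^{a'}[q(\theta)-q(w)]\,d\theta .$$

Pool $J$ at $\bar w$. Replace $p$ on $J$ by an affine $\hat p$ with $\hat p(a)=p(a)$ and slope in $[p'_+(a),p'_-(a')]$. Translate $p$ to the right of $J$ to keep it continuous. Choose $r\in[0,R]$ and give the pool the quality
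$$\hat q=\bar q+\frac{\alpha+r}b,\qquad\text{where }\alpha=\hat p(\bar w)-Ep .$$

Let $\hat\ell(\theta)$ be the utility of a buyer with mean $\theta$ from the new item. Then $\hat\ell(\bar w)=EU-r\ge U(a)+q(a)(\bar w-a)$. So the pool participates and does not prefer any lower item. Direct calculation gives
$$U(a')-\hat\ell(a')=B+r-C-(\hat q-\bar q)(a'-\bar w).\tag{8}$$
For some $\xi$ between $\bar q$ and $\hat q$, the change in profit per unit of mass in $J$ is
$$\Delta=r-C+(\bar w-c'(\xi))\frac{\alpha+r}b+\big[Ec(q)-c(\bar q)\big].\tag{9}$$

**Lemma 3.** *Take a sequence of such intervals with $L\to0$ and $\kappa:=g(a)/b>0$. Suppose that $p'_+$ and $q$ each vary by $o(\kappa)$ on $[a,a')$. Let $\hat p$ be the chord of $p$ on $J$, and let $r=\min\{R,C\}$. Then $r=(1-o(1))C$. Eventually $\bar q\le\hat q\le q(a'-)$, and merging gives a plan. This plan has slack $\sigma>0$ at $a'$, where $\sigma\le\kappa L^2$, and loses at most $o(\sigma)$ in profit.*

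*Proof.* Let $\rho(z)=\Pr(w>z\mid J)$ and $\Gamma=\frac L2\int_J\rho(1-\rho)$. Let $w_-(z)$ and $w_+(z)$ be the means of $w$ conditional on $w\le z$ and $w>z$. On $J$, the prior density is constant up to a factor $1+o(1)$, and $G$ is a contraction of $F$. So, uniformly over $z$ with $0<\rho(z)<1$,
$$w_--a\ge(1-o(1))\frac{(1-\rho)L}2,\quad a'-w_+\ge(1-o(1))\frac{\rho L}2,\quad w_+-w_-\le(1+o(1))\frac L2 .$$
At cutoffs, $w_+-w_-=(1+o(1))L/2$.

By (7), difference quotients of $q$ between types are $(1+o(1))\kappa$. Also $q(w)-q(a)\ge(1-o(1))\kappa(w-a)$ at types. Hence
$$R=\int_J\rho\,[q-q(a)]\ge(1-o(1))\kappa\int_{0<\rho<1}\rho\,(w_--a)\ge(1-o(1))\kappa\Gamma,$$
$$C=\int_J\rho(1-\rho)\big(E[q\mid w>z]-E[q\mid w\le z]\big)\,dz\le(1+o(1))\kappa\Gamma .$$
These two bounds give $r=(1-o(1))C$.

If $w_+(z)\le\theta$, there is a type in $(z,\theta]$. So for a type $w<\theta$, the difference $q(\theta)-q(w)$ is at least $(1-o(1))\kappa$ times the length of $\{z>w:\rho(z)>0,\ w_+(z)\le\theta\}$. Integrating,
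$$B\ge(1-o(1))\kappa\int_{\rho>0}(1-\rho)(a'-w_+)\ge(1-o(1))\kappa\Gamma .$$

On $J$, $p$ is an affine function plus a mixture of functions $(\theta-x)_+$ at cutoffs $x$, with total weight $o(\kappa)$. Each such function lies below its chord by at most
$$\frac{(x-a)(a'-x)}L=(1+o(1))L\rho(x)(1-\rho(x)).$$
For independent draws $w,w'$,
$$2\Gamma/L=E(w'-w)_+\ge(1-o(1))\rho(x)(1-\rho(x))L/2 .$$
Thus $0\le\alpha=o(\kappa\Gamma/L)$, and so $0\le\hat q-\bar q=o(\kappa\Gamma/L)$. On the other hand,
$$q(a'-)-\bar q\ge E[q(w')-q(w)]_+\ge(2-o(1))\kappa\Gamma/L .$$
So eventually $\hat q\le q(a'-)<p'_+(a)$. This gives monotonicity and (P1).

By (8), $U-\hat\ell\ge\sigma:=\kappa\Gamma/2$ at $a'$, and hence on $[a',1]$. On that interval $\hat\ell$ dominates the utility from all lower items. Finally, $J$ has mass $O(L)$, and (9) gives $\Delta\ge-o(\kappa\Gamma/L)$. ∎

**Lemma 4.** *Let a plan have slack $h$ at a cutoff $x$. Let $\hat p=p-\phi$ be nonnegative, continuous, convex and affine on cells, with $\hat p'_+\ge q$ on $S$. Suppose $\phi$ is nondecreasing, equals $0$ on $[0,v]$ and equals $h$ on $[x,1]$. Then there is a plan $(G,\hat p,\hat q)$ with $q-h/b\le\hat q\le q$ that changes profit by at least*
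$$h\Big[y(x)-\frac{F(x)-F(v)}b\Big].$$
*Profit rises at every type with $\phi(w)>0$ and $c'(\hat q(w))>w$.*

*Proof.* Keep $q$ above $x$. Below $x$, set
$$\hat q(w)=\sup_{z\in S,\ z\le w}\,[q(z)-\phi(z)/b]_+ .$$
This function is nondecreasing, lies between $q-\phi/b$ and $q$, and satisfies (P1) and (P2). For types $w<z\le w'$ below $x$, the original (P3) gives
$$\begin{aligned}b[q(z)-\phi(z)/b-\hat q(w)]&\le\hat p(z)-\hat p(w)-q(w)(z-w)\\&\le\hat p(w')-\hat p(w)-q(w)(w'-w).\end{aligned}$$
The last expression is nonnegative, so taking the supremum over $z$ yields (P3) for $(w,w')$.

Types above $x$ pay $h$ more, and no lower item has become more attractive to them. The slack therefore preserves their constraints.

At a type below $x$, put $\delta=q-\hat q\le\phi/b$. Profit changes by $(\phi-b\delta)+(c'(\xi)-w)\delta$ for some $\xi\in[\hat q,q]$. This is at least $-h/b$, and both claims follow. ∎

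#### The Four Cases

**Step 1: $0<g^*<\infty$ and $c'(q^*)<w^*$.** Apply Lemma 3 to intervals shrinking to $w^*$ from the relevant side. In (9), $r-C=o(C)$, while the next term is at least a positive constant times $C$. So $\Delta>0$.

**Step 2: $w^*=1$, and $g^*=\infty$ or $c'(q^*)=1$.** Merge $J=[a,1]$, with $a$ a cutoff near 1. Choose $\hat p$ so that $\alpha=0$. By convexity, its slope lies between $p'_+(a)$ and that of the chord. Since $q^*>0$, Assumption 1 and (7) give a constant $c_0>0$ with
$$Ec(q)-c(\bar q)\ge c_0\operatorname{Var}(q)\ge c_0\,C\inf_{[a,1)}g/b .$$
If $g^*=\infty$, take $r=0$. Then $\hat q=\bar q$, we obtain a plan, and (9) is eventually positive.

Otherwise take $r=\min\{R,C\}$. The new quality lies between $\bar q$ and the quality in Lemma 3, so we again obtain a plan. All terms of (9) outside the square bracket sum to $o(C)$. So $\Delta>0$.

**Step 3: the remaining cases with $0<g^*<\infty$.** Here $c'(q^*)\ge w^*$, with strict inequality if $w^*=1$. We first fix points $x$ and $x_0$ near $w^*$, and then let $J$ shrink to $w^*$. The letter $K$ denotes constants that do not depend on these choices.

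*(a) Creating slack at $x$.* If $w^*=1$, take $x=1$ and keep the outcome. No slack is needed.

In the increasing case with $w^*<1$, take $x=w^*$ and apply Lemma 3 to $J=[a,w^*]$.

In the decreasing case, fix a cutoff $x>w^*$ such that the first type above $x$ is below $w^*+b/4$. Apply Lemma 3 to $J\subset(w^*,x)$. Then raise the quality of each type $w\in(a',x)$ by
$$\frac\sigma b\Big(1-\frac{w-w^*}b\Big).$$
These types lose at most $\sigma$ in utility, and (P3) among them is preserved. Monotonicity and (P1) hold for small $\sigma$, by (7) and $g^*>0$. The utility of the first type above $x$ from each changed item falls by at least $(3/4)^2\sigma$.

So, whenever $w^*<1$, we have a plan with slack $\sigma/2$ at $x$. Its cost in profit is at most
$$K\sigma(x-w^*)+o(\sigma).\tag{10}$$

Denote the current plan again by $(G,p,q)$, and let $\beta=p'_-(x)$. We may assume that $\beta-q\ge g^*/2$ at all types below $x$. For $0<\eta<g^*/4$, define $\hat p$ by $\hat p(0)=p(0)$, with slope $\min\{p',\beta-\eta\}$ below $x$ and $p'$ above $x$.

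Put $\phi=p-\hat p$ and $h=\phi(x)$. The point $v=\inf\{\theta:p'_+(\theta)>\beta-\eta\}$ is a cutoff, $\phi$ vanishes on $[0,v]$, and $\hat p$ is affine on $[v,x]$. Every small $h>0$ is obtained from some $\eta$, and $\eta\to0$ as $h\to0$.

*(b) Suppose the original $p$ is not affine on any $[a_0,x]$ with $a_0<w^*$.* Then $\liminf v\ge w^*$.

If $w^*<1$, apply Lemma 4 with $h=\sigma/2$. The gain exceeds (10) when $x$ is close enough to $w^*$.

If $w^*=1$, then for small $h$ we have $c'(\hat q(w))>w$ at all types above $v$. Lemma 4 again gives a strict gain.

*(c) Suppose instead that it is affine on $[a_0,x]$ with $a_0<w^*$.* Take $a_0$ minimal, so that it is a cutoff. Fix a type $x_0<x$ with $\delta=x-x_0$ small. In the decreasing case, require $w^*<x_0\le w^*+(x-w^*)/4$.

The number $W=\int_{x_0}^x(w-x_0)\,dG$ is positive and does not depend on $J$ once $J$ is small. In the decreasing case,
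$$W\ge\int_{w^*}^x(w-x_0)\,dF\ge\delta^2/K.\tag{11}$$

First, let each type $w<x$ keep his item, but move his mean to
$$\hat w=w+\frac{\phi(w)}{\beta-\eta-q(w)} .$$
For $w\ge v$, this is where the line $(\theta+b)q(w)-t(w)$ meets the affine extension of $\hat p|_{[v,x]}$. Means rise and keep their order, so (P2) and (P3) still hold among these types.

On $[a_0,x]$ the function $\phi$ is affine and nonnegative, with $\phi(x)=h$. Also $q$ is Lipschitz by (P3). So $\hat w-w$ has Lipschitz constant at most $Kh$ on the types in $[x_0,x]$, and
$$h/K\le\int_v^x(\hat w-w)\,dG\le Kh .$$

Second, restore the mean. Let $(q_0,t_0)$ now denote the item of $x_0$. For types in $(x_0,x)$, replace $(\hat w,q(w))$ by
$$(\tilde w,\tilde q)=(1-\varepsilon)(\hat w,q(w))+\varepsilon(\hat x_0,q_0),$$
where $\varepsilon$ solves
$$\varepsilon\int_{x_0}^x(\hat w-\hat x_0)\,dG=\int_v^x(\hat w-w)\,dG .$$
For lower types put $\tilde w=\hat w$. For small $h$ we have $h/(K\delta)\le\varepsilon\le Kh/W<1$.

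If $\delta$ is small, $\varepsilon$ exceeds the Lipschitz constant above. Then $\tilde w-w$ is nonnegative up to $x_0$, decreasing afterwards, and has mean zero on $[v,x]$. The new distribution is therefore a contraction of $G$ on $[v,x]$, where $\hat p$ is affine.

Between types in $[x_0,x)$, (P3) says that $\beta-\eta$ minus the lower quality, times the gap in means, is at least $b$ times the gap in qualities. Both gaps have been multiplied by $1-\varepsilon$, and qualities have fallen. So (P3) survives, and it extends to lower types through $x_0$.

Each changed item is the $\varepsilon$-mixture of $(q(w),t(w))$ and $(q_0,t_0)$, with a price discount of
$$\varepsilon(1-\varepsilon)(\hat w-\hat x_0)(q(w)-q_0)\le Kh\delta^2/W .$$
Types above $x$ pay $h$ more. So we obtain a plan if $h(1+K\delta^2/W)=\sigma/2$, or for any small $h$ if $x=1$.

Since $t(w)-t_0\le\hat w\,(q(w)-q_0)$, profit changes by at least
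$$h\,y(x)+\int_{x_0}^x\varepsilon\,(q(w)-q_0)\big[c'(q_0)-\hat w-(\hat w-\hat x_0)\big]\,dG .$$
The weight $\int\varepsilon(q-q_0)\,dG$ lies in $(0,Kh]$. The bracket is arbitrarily close to $c'(q^*)-w^*$.

If $w^*=1$, the change is therefore positive. If $w^*<1$, it is at least $h\,y(w^*)/2$. In the increasing case this exceeds (10), because $h/\sigma$ is a fixed positive number. In the decreasing case, (11) gives $h\ge\sigma/K$, so it exceeds (10) for $x$ close to $w^*$.

**Step 4: $g^*=0$.** We are in the decreasing case. For $\theta>w^*$ put
$$P(\theta)=p(\theta)-p(w^*)-q^*(\theta-w^*).$$
Since $p(w^*)=u(w^*)$ and $P$ is convex,
$$0<b[q(\theta)-q^*]\le P(\theta)\le(\theta-w^*)P'_+(\theta).\tag{12}$$
So $g=(1-o(1))P'_+>0$ near $w^*$.

*(a) Slopes grow geometrically.* Suppose that a sequence of intervals $J\subset(w^*,1)$ between cutoffs tends to $w^*$, that each contains at least two atoms, and that $P'$ varies on $J$ by a factor $1+o(1)$. By (12), Lemma 3 applies.

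After merging, use Lemma 4 with $\phi=\varepsilon P$ on $[w^*,a']$. Here $P$ is computed from the merged price function, and $\varepsilon P(a')=\sigma$. Since $P(a')\ge(1-o(1))b\kappa L$, we have $\varepsilon\to0$, so (P1) holds by (12). The gain is at least $\sigma(y(w^*)-o(1))>0$.

We may therefore assume that, near $w^*$, each cell has one atom and the slopes of $P$ on adjacent cells have ratio at least some $1+\varepsilon_0>1$.

Take three consecutive cells $(x_i,x_{i+1})$, $i=1,2,3$, near $w^*$. Denote their lengths by $L_i$, masses by $m_i$, atoms by $w_i$, qualities by $q_i$ and slopes of $P$ by $\gamma_i$. Put $\omega=f(w^*)(w^*-c'(q^*))$.

*(b) A first-order condition.* Let $\phi$ be piecewise affine, equal to 0 up to $x_1$, to 1 at $x_2$, and to $\zeta$ from $x_3$ on. Lower $p$ by $\varepsilon\phi$, and lower $q_i$ by $\varepsilon\delta_i$ for $i=1,2$, where
$$b\delta_1=\phi(w_1),\qquad b\delta_2=\phi(w_2)-\delta_1(w_2-w_1),\qquad\zeta=\delta_1(w_2-w_1)+\delta_2(w_3-w_2).$$
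This linear system has a solution with $\delta_i=(1+o(1))/(2b)$ and $\zeta=o(1)$.

Both sides of each adjacent constraint (P3) change equally. The other affected constraints, including convexity, hold strictly. So we have a plan for small $\varepsilon>0$. It is an improvement unless
$$y(x_3)\zeta\le\sum_{i=1,2}m_i(w_i-c'(q_i))\delta_i .$$
We may thus assume that
$$y(w^*)\,\frac{L_1+2L_2+L_3}2\le(\omega+o(1))(L_1+L_2).$$
This gives $L_3=O(L_1+L_2)$. Cell lengths tend to zero, so there are triples with $L_3\ge L_1$ arbitrarily near $w^*$. Hence also $\omega\ge y(w^*)$.

*(c) Merging two cells.* Let $J=[x_1,x_3]$ and $L=L_1+L_2$. Put
$$\alpha_0=\frac{(\gamma_2-\gamma_1)L_1L_2}{2L},\qquad k=\frac{3\alpha_0L}{4b}.$$
Merge $J$ with $r=0$ and $\hat p(x_3)=p(x_3)+k$. The slope is admissible because $k\le(\gamma_2-\gamma_1)L_1$. Moreover $\alpha=(1+o(1))\alpha_0$.

Let $\mu=m_1/(m_1+m_2)$. By (7), $b(q_2-q_1)=(1+o(1))(\gamma_1L_1+\gamma_2L_2)/2$. Together with (a), this gives
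$$C=(1+o(1))\mu(q_2-q_1)\frac{L_2}2=O(\alpha_0L),\qquad B\ge\mu(q_2-q_1)(x_3-w_2)=(1+o(1))C .$$

Also $\hat q-q_2=\alpha/b-\mu(q_2-q_1)\le o(\alpha_0)$, whereas $b(q_3-q_2)\ge(1-o(1))\alpha_0$. So qualities remain monotone. Condition (P1) holds because, as in (12), $b(\hat q-q^*)\le(\bar w-w^*)(\hat p'(\bar w)-q^*)$.

Type $w_3$ now pays $k$ less. By (8) and $L_3=O(L)$, he prefers his item to the merged one by at least
$$k+B-C-\frac\alpha b(x_3-\bar w)-(\hat q-q_2)_+L_3\ge\frac{\alpha_0L}b\Big(\frac34-\frac12-o(1)\Big)>0 .$$
So we have a plan. By (9), profit changes by
$$(m_1+m_2)\Delta-k\,y(x_3)\ge\frac{\alpha_0L}b\Big(\omega-\frac34y(w^*)-o(1)\Big)>0 .$$

Every case yields a plan that earns more than $\Pi^*$. This proves (i). ∎

### Proof of Proposition 4

Let $q^b(\theta)$ be the maximizer in the definition of $\bar\Pi(b)$. Uniformly in small $b$, it is nondecreasing and Lipschitz. Its slope is bounded away from zero on a fixed interval, because $\psi'\ge1$ and $\psi(0)<c'(0)<\psi(1)$.

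Take an optimal outcome that sells finitely many qualities. Pool equal qualities to obtain a finite plan with $N$ types. Define $x_j$ by $y(x_j)=\Pr(w\ge w_j)$, and let $\tilde q=q_j$ on $[x_j,x_{j+1})$.

Since $G\in MPC(F)$ and $q$ is monotone, $\int wq\,dG\le\int\theta\tilde q\,dF$. By (P1), $p'\ge\tilde q$, so $\int p\,dF\ge\int\tilde q\,y$. By strong convexity of $c$, there are constants $k_1,k_2>0$ with
$$\Pi^*\le\int[(\psi+b)\tilde q-c(\tilde q)]\,dF\le\bar\Pi(b)-k_1\int(\tilde q-q^b)^2dF\le\bar\Pi(b)-\frac{k_2}{N^2}.$$

For the lower bound, pool equal intervals $[x_j,x_{j+1}]$ of length between $K_0b$ and $2K_0b$, where $K_0=2\max f/\min f$. Then $w_j-x_j\ge b$. Put $q_j=q^b(x_j)$ and $p(\theta)=\int_0^\theta\tilde q$. This is a plan, and its profit is
$$\int[(\psi+b)\tilde q-c(\tilde q)]\,dF=\bar\Pi(b)-O(b^2).$$
Proposition 2 gives the lower bound on $\Pi^*$. Comparing the two bounds gives $N\ge k/b$. ∎

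### Proof of Proposition 5

Measure values, qualities and mass in units of $b$, and profit in units of $b^3$. The bias becomes 1, and values have unit density on $[0,T]$ with $T=2A-1>3$.

**Step 1: an upper bound.** Take the outcome in Proposition 3(ii). Consider a cell $(v,v+L)$ with mean $\bar w$, average item $(\bar q,\bar t)$ and price slope $\beta$. Let $(q_0,t_0)$ be the last item sold below $v$, or $(0,0)$ if $v=0$. We claim that
$$\bar t-t_0\le\big(v+\min\{1,L/2\}\big)(\bar q-q_0).\tag{13}$$

By (P1), each item in the cell satisfies $(v+1)q-t\ge p(v)\ge(v+1)q_0-t_0$. This gives the bound with $v+1$.

The bound with $\bar w=v+L/2$ is immediate if the cell has one atom. Suppose it has two, $w_1<w_2$, with weights $\mu$ and $1-\mu$. Then $\beta>q_1$, so the lower atom's constraint binds by (1). Hence
$$q_1-q_0\ge(\beta-q_0)(w_1-v),\qquad q_2-q_1\le(\beta-q_1)(w_2-w_1).$$
For the uniform prior, $w_1-v\ge\mu L/2\ge\mu(w_2-w_1)$. Therefore
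$$\bar w(\bar q-q_0)-(\bar t-t_0)\ge(1-\mu)(w_2-w_1)\big[q_1-q_0-\mu(q_2-q_1)\big]\ge0 .$$
This proves (13). By the downward constraints, (13) remains true when $(q_0,t_0)$ is replaced by the average item of the preceding cell.

From now on, number the cells *from the top* and call them pools. Let their lengths be $L_j$ and their average qualities $q_j$, with $q_{n+1}=0$. Put $y_0=R_0=0$ and
$$y_j=L_1+\dots+L_j,\qquad\delta_j=y_j(1-L_j/2)_+,\qquad R_j=y_j(2A-y_j)-\delta_j .$$
By (13) and convexity of cost, profit is at most
$$\Phi=\sum_{j=1}^n\Big[R_j(q_j-q_{j+1})-\frac{L_jq_j^2}2\Big].$$
The maximum of $\Phi$ over ordered qualities is
$$\int_0^\infty\max_{0\le j\le n}(R_j-ky_j)\,dk,\tag{14}$$
as in the demand-profile approach of Wilson (1993).

Maximize $\Phi$ over all qualities and lengths, using at most the original number of pools and dropping the constraint $y_n\le T$. A maximum exists because pools with $y_j\ge2A$ are useless. Choose a maximizer with the fewest pools. Deleting a point $y_j$ weakly raises $R_{j+1}$. So all lengths are positive, $q_1>\dots>q_n>0$, and
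$$q_j=\frac{R_j-R_{j-1}}{L_j}.$$
Call pool $j$ *short* if $L_j<2$, and put $e=A-y_n$.

**Step 2: short pools are not adjacent.** Suppose pools $j$ and $j+1$ are both short, and let $D=q_j-q_{j+1}>0$. Vary $y_j$, and add a common amount to $q_j$ and $q_{j+1}$. The Hessian of $\Phi$ in these two variables has determinant
$$D(L_j+L_{j+1})-(D+y_{j+1}/2)^2\le Dy_{j+1}-2Dy_{j+1}<0 .$$
This is impossible at a maximum.

**Step 3: $L_n\ge2$ and $e\ge-1$.** A single short pool earns $L(T-L/2)^2/2$. This is strictly increasing on $[0,2]$, so it is not a maximum.

Suppose pool $j\ge2$ is short. Then $\delta_{j-1}=0$ and $y_j>2L_j$, so $\delta_j>L_j(2-L_j)$. Put $y'=y_{j-1}+2$ and $R'=y'(2A-y')$. The point $(y_j,R_j)$ lies strictly below the segment from $(y_{j-1},R_{j-1})$ to $(y',R')$. If $j=n$, lengthening the pool to 2 would therefore raise (14). So $L_n\ge2$.

Now suppose $e<-1$. Then $L_n=2$, since otherwise reducing $y_n$ raises $\Phi$. Because $q_n=2e+2+\delta_{n-1}/2>0$, pool $n-1$ exists and is short.

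If $n\ge3$, replace the last two pools by one of length 2. With $j=n-1$ above, $y'+y_n>2A$, so $R'>R_n$ while $y'<y_n$. Hence (14) rises.

If $n=2$, the left derivative of $\Phi$ in $y_2$ is $q_2(y_2/2+2e-q_2/2)$. This is negative because $y_2<4$. Both cases are impossible.

**Step 4: reduction to one variable.** Substitute the optimal qualities into $\Phi=\frac12\sum L_jq_j^2$. Steps 2 and 3 give
$$\Phi=\tfrac23(A^3-A)-\tfrac23(e^3-e)-\sum_jE_j,$$
$$E_j=\frac{L_j^3-4L_j}6+\delta_j(L_j+L_{j+1})\Big(1-\frac{\delta_j}{2L_jL_{j+1}}\Big).$$
The second term is absent unless pool $j$ is short. In that case $q_j>q_{j+1}$ means $\delta_j<L_jL_{j+1}$, so the term is increasing in $\delta_j$. It is also increasing in $L_{j+1}\ge2$.

Extend $V$ from $[0,2]$ with period 2. Then $0\le V<10/9$ and $-8/3\le V'<4/3$. We claim that $E_j\ge V(y_j)-V(y_{j-1})$. Write $L=L_j$.

- If $L\ge2$, then $E_j\ge\frac43(L-2)$, which suffices.
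- If $j=1$ and $L<2$, then $E_1\ge V(L)$, with equality when $L_2=2$.
- If $j\ge2$ and $L\le4/3$, replace $\delta_j$ by its lower bound $\delta=(4-L^2)/2$. The last factor in $E_j$ exceeds $1/2$, so $E_j\ge\delta\ge10/9$.
- If $j\ge2$ and $4/3<L<2$, make the same replacement. That factor is now at least $19/24$, so $E_j\ge2\delta>\frac83(2-L)$.

This proves the claim. Also $\frac23(e^3-e)\ge H(e)$ for $e\ge-1$. Since $y_n+e=A$,
$$\Phi\le\tfrac23(A^3-A)-\min_{0\le\tau<2}\Omega(\tau),\qquad\Omega(\tau)=V(\tau)+H(a-\tau).\tag{15}$$

**Step 5: minimizing $\Omega$.** Let $\|z\|$ be the distance from $z$ to the nearest even integer. Then
$$H'(z)=2\|z\|^2-\tfrac23,\qquad V'(\tau)=\frac{(\tau+2)^2(3-2\tau)}8-\tfrac23 .$$
So $\Omega$ strictly decreases on $[3/2,2]$ to $\Omega(2)=\Omega(0)$. On $[0,3/2]$,
$$\Omega'(\tau)=2\big(\chi(\tau)^2-\|a-\tau\|^2\big).$$

On $[0,3/2)$, $\chi$ is strictly concave, with $0<\chi<1$, $\chi'<1$ and $\tau+\chi<2$. The function $\tau+\chi$ increases from $\sqrt3/2$ to a maximum at some $\bar\tau\in(1,4/3)$.

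An interior minimizer satisfies $\|a-\tau\|=\chi(\tau)$. The second-order condition excludes the branches on which $\|a-\tau\|$ increases in $\tau$. The bound $\tau+\chi<2$ excludes $a-\tau=\chi-2$. So an interior minimizer satisfies $a=\tau+\chi(\tau)$, and the second-order condition gives $\tau\le\bar\tau$. There is at most one such point.

Its advantage over $\tau=0$ is
$$\Psi(\tau)=H(\tau+\chi)-V(\tau)-H(\chi).$$
We have $\Psi(0)=0$ and $\Psi'=2(1+\chi')(\|\tau+\chi\|^2-\chi^2)$. On $(0,\bar\tau)$ this derivative has the sign of $2-\tau-2\chi$. That function is convex, positive at 0, and negative at 1 and at $4/3$. So $\Psi$ first rises and then falls.

Since $\Psi(1)=-7/16$, it has a unique positive root $\tau^*$ in $(0,\bar\tau]$, and $\tau^*<1$. Thus the $\tau$ in the proposition minimizes $\Omega$, and in case (i) it is strictly better than 0.

**Step 6: attainment.** The pools in the proposition fit in $[0,T]$ and have $e\in(-1,1]$. Their qualities are $q_j=(R_j-R_{j-1})/L_j$, which are positive, strictly ordered and at most $T$. With the stated prices, profit equals $\Phi$, and (15) holds with equality.

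Let $p$ vanish on the excluded interval and have slope $q_j$ on each pool of length 2. On the short top pool, if there is one, let its slope be $q_2+2(q_1-q_2)/\tau>q_1$. Then $p$ is convex, lies above $u$, and equals $u$ at every pool mean. By Proposition 1(i), we have an outcome, and it is optimal.

Finally, if all trading pools have length 2, then (14) bounds profit by $\frac23(A^3-A)-\Omega(0)$. In case (i) this is strictly below the optimum. ∎
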